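# Guessing and Secrecy Come Apart for the Free Conditional Min-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The free conditional min-entropy (FCME) of Ji and Chitambar measures how well a classical variable can be guessed using the free operations of a quantum resource theory. We show that this interpretation does not extend to randomness extraction or data compression, even for independent and identically distributed (i.i.d.) sources.

For observers restricted to positive-partial-transpose (PPT) measurements, every source can be supplemented by an independent state of arbitrarily small robustness that lowers the extraction rate to its value against an unrestricted observer. This yields one-bit sources with FCME rate arbitrarily close to one from which, asymptotically, not a single secret bit can be extracted. Such sources also exist for Wigner-positive measurements. For local operations and classical communication (LOCC), we prove the failure of all extractors in one shot, and of all linear extractors in the i.i.d. regime.

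Conversely, for every class of measurements between LOCC and PPT, there are one-bit sources with smooth FCME rate arbitrarily close to zero and extraction and compression rates arbitrarily close to one. For PPT observers, the normalized pairs of FCME and extraction rates are dense in the unit square.

## I. Introduction

The conditional min-entropy of a classical variable $X$ given a quantum system $A$ is the negative logarithm of the probability of guessing $X$ from $A$ [1]. By the leftover hash lemma, it also certifies how many secret bits can be extracted from $X$ [2]. After smoothing, its rate on many copies converges to the conditional von Neumann entropy $H(X|A)$ [3]. This limit is both the optimal extraction rate and the optimal rate of compression with side information [2], [4], [5].

Ji and Chitambar [6] extended the conditional min-entropy to observers restricted by a closed and convex quantum resource theory (QRT). Their free conditional min-entropy retains the guessing interpretation [6, Proposition 6]. In their outlook, they ask whether the asymptotic theory extends as well and leads to a meaningful free version of the conditional von Neumann entropy. A separable version of the min-entropy was studied in Ref. [7], and George and Chitambar [8] showed that cone-restricted entropies generally do not converge to $H(X|A)$. That leaves a natural possibility open: the FCME might govern extraction and compression when the observer in those tasks obeys the same restrictions.

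Known failures of privacy amplification do not exclude this possibility. Small accessible information does not imply secrecy [9], and an extractor that is secure against classical memory can fail against quantum memory [10]. In both cases, however, the attacker is stronger than the observer for whom the guarantee was stated. Moreover, one-bit extractors remain secure against unrestricted quantum side information, up to a loss in parameters [11].

In this work, we use the same class of measurements to define the entropy and to carry out the task. We find that the two can be as far apart as the alphabet size permits, in either direction.

### A. Main contribution

Our results fall into three groups.

- **Entropy without secrecy.** For PPT observers, an independent state of arbitrarily small robustness cancels the entire benefit of the restriction for extraction (Theorem 1). A source can therefore have nearly maximal FCME rate and admit neither extraction nor key agreement (Corollary 1). Such sources also exist in the Wigner-function theory of magic (Proposition 1).
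- **Attacks by LOCC.** In one shot, an $n$-bit source with FCME almost $n-1$ can defeat every extractor. In the i.i.d. regime, a source with nearly maximal FCME rate can defeat every linear extractor (Theorem 2).
- **Secrecy without entropy.** For all observers between LOCC and PPT, the smooth FCME rate can be nearly zero while the extraction and compression rates are nearly maximal (Theorem 3). For PPT observers, every normalized pair of entropy and extraction rates can be approached (Corollary 2).

Each example appends an independent resource state to a data-hiding ensemble. The examples thus exploit a feature emphasized in Ref. [6]: a restricted observer can gain from a system that is uncorrelated with $X$.

### B. Organization of the paper

Section II defines the rates and recalls a data-hiding construction. Section III treats entropy without secrecy, and Sec. IV treats secrecy without entropy. Section V lists open questions. The proofs of the main results are in Appendices A–D.

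## II. Preliminaries

Systems are finite-dimensional, logarithms are binary, and $h_2$ is the binary entropy. Unless specified otherwise, $\pi$ denotes the uniform state of the system at hand.

### A. Restricted observers

Except in Sec. III-B, the observer consists of two laboratories, Alice and Bob. Let $\Gamma$ be the partial transpose on Bob's side, and set $\|N\|_\Gamma:=\|N^\Gamma\|_1$. This norm is multiplicative under tensor products and equals one on separable states.

A POVM $\{M_y\}_y$ is *PPT* if $M_y^\Gamma\ge0$ for all $y$. These are the free measurements of the QRT of PPT operations [12]. Since $\{M_y^\Gamma\}_y$ is then also a POVM, every Hermitian $N$ and all $c_y\in[-1,1]$ satisfy

$$
\Big|\mathrm{tr}\Big[\sum_y c_yM_yN\Big]\Big|\le\min\{\|N\|_1,\|N\|_\Gamma\}. \tag{1}
$$

We write $\mathrm{LOCC}\subseteq\mathcal O\subseteq\mathrm{PPT}$ when the free measurements of $\mathcal O$ lie between these two classes. Examples are the closure of LOCC and the separable measurements.

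### B. Entropic and operational rates

A *source* is a state $\rho^{AX}=\sum_x\rho_x^A\otimes|x\rangle\langle x|^X$, where the observer holds $A$. Its FCME is [6]

$$
H_{\min}^{\mathcal O}(X|A)_\rho=-\log\max_{\{M_x\}\ \mathrm{free}}\sum_x\mathrm{tr}[M_x\rho_x].
$$

The smooth FCME $H_{\min}^{\mathcal O,\varepsilon}$ is the supremum of this quantity over sources within trace distance $\varepsilon$ of $\rho$. For $t$ copies of $\rho$, define

$$
\underline H^{\mathcal O}:=\liminf_{t\to\infty}\frac1tH_{\min}^{\mathcal O}(X^t|A^t),\qquad
\overline H^{\mathcal O}:=\sup_{0<\varepsilon<1}\limsup_{t\to\infty}\frac1tH_{\min}^{\mathcal O,\varepsilon}(X^t|A^t).
$$

Every limiting FCME rate, smoothed or not, lies between these two numbers.

An *extractor* is a family of functions $f_s$ from $t$ source symbols to $\{0,1\}^\ell$, with an independent public seed $s$ of any length. It may be tailored to the source. Let $\rho_{s,k}$ be the sum of $\rho_{x_1}\otimes\cdots\otimes\rho_{x_t}$ over $x\in f_s^{-1}(k)$. The *error* of the extractor is

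$$
\mathbb E_s\sum_k\ \max_{\{M,I-M\}\ \mathrm{free}}\mathrm{tr}\Big[M\big(\rho_{s,k}-2^{-\ell}(\rho^A)^{\otimes t}\big)\Big]. \tag{2}
$$

This is the observer's advantage in distinguishing the extracted key from an independent uniform string. The *extraction rate* $R_{\rm ext}^{\mathcal O}$ is the supremum of the rates $\ell/t$ achievable with vanishing error. Without restrictions, Eq. (2) is the trace distance and $R_{\rm ext}=H(X|A)$ [2], [4].

In *compression*, an encoder sends a message $c(x)$ taking at most $2^{Rt}$ values. The observer then recovers $x$ by a free measurement that depends on the message. The *compression rate* $R_{\rm comp}^{\mathcal O}$ is the infimum of the rates $R$ achievable with vanishing error.

We say that a measurement *reads* a function $f$ with error $\epsilon$ if, for every $x$, it outputs $f(x)$ with probability at least $1-\epsilon$.

### C. Hidden bits and diluted resources

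On $q$ shared qubit pairs, let $\mathsf Z_i$ and $\mathsf X_i$ denote the operators $Z\otimes Z$ and $X\otimes X$ on the $i$th pair. For $z=(a,b)\in\mathbb F_2^{2q}$, the Bell state $\Phi_z$ has eigenvalues $(-1)^{a_i}$ and $(-1)^{b_i}$ under them. With $d=2^q$, the swap is $F=\sum_z(-1)^{a\cdot b}\Phi_z$, and $\|F\|_\Gamma=\|\Phi_z\|_\Gamma=d$.

Following Ref. [13], we hide a bit $x$ in the parity of the number of singlets. Give Alice an additional classical pad bit $e$. Let $\sigma_x$ be the uniform mixture of $|e\rangle\langle e|\otimes\Phi_{(a,b)}$ over $e+a\cdot b=x$. The states $\sigma_0$ and $\sigma_1$ are orthogonal, and

$$
\sigma_x=\pi+(-1)^x\Delta,\qquad \Delta=\frac{Z\otimes F}{2d^2},\qquad \|\Delta\|_1=1,\qquad\|\Delta\|_\Gamma=\frac1d .
$$

For $x\in\mathbb F_2^t$, write

$$
\sigma_x:=\bigotimes_i\sigma_{x_i}=\sum_{S\subseteq[t]}\chi_S(x)\Delta_S. \tag{3}
$$

Here $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and $\Delta_S$ has a factor $\Delta$ at the positions in $S$ and $\pi$ elsewhere.

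**Lemma 1.** *Suppose that a PPT observer holds $\sigma_x$, for uniformly random $x\in\mathbb F_2^t$, and an independent state $\tau\le\beta$. Then the probability of guessing $x$ is at most $\|\beta\|_\Gamma\,2^{-t}(1+1/d)^t$.*

*Proof.* By Eqs. (3) and (1),

$$
\sum_x\mathrm{tr}[M_x(\sigma_x\otimes\tau)]\le\sum_S\mathrm{tr}\Big[\sum_x\chi_S(x)M_x(\Delta_S\otimes\beta)\Big]\le\|\beta\|_\Gamma\sum_Sd^{-|S|}.
$$

The last sum equals $(1+1/d)^t$. ∎

The *dilution* of a bipartite state $\tau$ is

$$
\tau^{[p]}:=(1-p)|{\perp\perp}\rangle\langle{\perp\perp}|+p\tau,
$$

where $|\perp\rangle$ is a new basis vector in each laboratory. Both parties can see which copies are *active*, meaning that they contain $\tau$. By the Chernoff bound, the probability $\gamma_t$ that fewer than $pt/2$ of $t$ copies are active satisfies $\gamma_t\le e^{-pt/8}$.

## III. Entropy without Secrecy

### A. PPT observers

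An independent state can lower the FCME by at most the logarithm of one plus its global robustness (compare [6, Corollary 3]). Its effect on extraction obeys no such bound.

**Theorem 1.** *Let $\rho^{AX}$ be a source and $p\in(0,1]$. There is a bipartite state $\tau^C$, with global robustness of entanglement at most $p$, such that the source $\rho\otimes\tau$ has the following properties.*

1. *For all $t$,*
$$H_{\min}^{\rm PPT}(X^t|A^tC^t)\ge H_{\min}^{\rm PPT}(X^t|A^t)-t\log(1+p).$$
2. *For every operator $0\le E\le I$ on $A^t$, there is a PPT measurement $\{M,I-M\}$ on $A^tC^t$ such that, for all $N$,*
$$\mathrm{tr}[M(N\otimes\tau^{\otimes t})]=(1-\gamma_t)\,\mathrm{tr}[EN]+\tfrac12\gamma_t\,\mathrm{tr}[N].$$
3. *$R_{\rm ext}^{\rm PPT}(\rho\otimes\tau)=H(X|A)_\rho$.*

The proof is in Appendix A. The value in (3) is the lowest possible, since it is achievable against an unrestricted observer.

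The state $\tau$ is a diluted variant of the flower state [14]. The observable used in the proof is a tempered negativity witness in the sense of Lami and Regula [15]. Its partial transpose is small enough to offset that of an arbitrary observable on $A^t$. This permits any one binary question about $A^t$, and one question suffices to test a key.

**Corollary 1.** *For every $\delta\in(0,1)$, there are a source of one uniform bit and a constant $c>0$ such that the following hold for all $t$.*

1. *$H_{\min}^{\rm PPT}(X^t|A^t)\ge(1-\delta)t$.*
2. *Every Boolean function of $X^t$ can be read by a PPT measurement with error $e^{-ct}$.*
3. *Every extractor with $\ell\ge1$ has error at least $\frac12-e^{-ct}$ against PPT observers.*
4. *Suppose that two users who both know $X^t$ discuss in public, using independent private randomness, and output bits $B_1$ and $B_2$. A PPT observer who has the transcript guesses $B_1$ with probability at least $\Pr[B_1=B_2]-e^{-ct}$.*

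The source is fixed, so the dimension of the side information grows only exponentially in $t$. Hence no leftover hash lemma holds for the PPT FCME, even with an entropy loss that is sublinear in the number of qubits.

### B. Wigner-positive observers

The same mechanism operates outside entanglement theory. On qutrits, consider the QRT of operations that completely preserve positivity of the discrete Wigner function [16]. Its free measurements are the POVMs whose elements have nonnegative Wigner functions. Their limited power in state discrimination was studied in Ref. [17].

**Proposition 1.** *Corollary 1 holds with Wigner-positive measurements in place of PPT measurements.*

The proof is in Appendix A.

### C. LOCC observers

PPT measurements need not be implementable by separated parties. In the next theorem the attacks use only LOCC, while the entropy bounds hold against all PPT measurements. It therefore applies whenever $\mathrm{LOCC}\subseteq\mathcal O\subseteq\mathrm{PPT}$.

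**Theorem 2.** *Let $\delta\in(0,1)$.*

1. *For every $n$, there is a source of $n$ uniform bits with $H_{\min}^{\rm PPT}(X|A)\ge n-1-\delta$ from which LOCC can read any prescribed Boolean function without error.*
2. *There are a source of one uniform bit and a constant $c>0$ such that, for all $t$, we have $H_{\min}^{\rm PPT}(X^t|A^t)\ge(1-\delta)t$ and LOCC can read any prescribed parity of $X^t$ with error $e^{-ct}$.*

The proof is in Appendix C. The value $n-1$ is optimal, because the observer can read one bit and guess the others. The side information in (1) has at least doubly exponentially many qubits in $n$, so (1) alone says nothing about the i.i.d. regime.

Statement (2) defeats every extractor that is affine over $\mathbb F_2$ for each seed, including Toeplitz hashing. At entropy rate $1/2$ such a failure is elementary, since every parity of a Bell label is locally measurable. Here it persists at rates arbitrarily close to one.

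Statement (2) also refutes Conjecture 4 of Mele and Lami [18]. That conjecture asserts that the parity of many imperfectly LOCC-distinguishable bits becomes hidden. A simpler counterexample would occasionally supply enough entanglement for teleportation, but it would make the whole string guessable. In our example, the guessing probability decays at almost the maximal rate. We do not address their conjecture for separable states.

## IV. Secrecy without Entropy

For unrestricted observers, the smooth min-entropy also bounds the extractable randomness from above. This direction fails too.

**Theorem 3.** *For every $\delta\in(0,1)$, there is a source of one uniform bit such that, whenever $\mathrm{LOCC}\subseteq\mathcal O\subseteq\mathrm{PPT}$,*

$$
\overline H^{\mathcal O}\le\delta,\qquad R_{\rm ext}^{\mathcal O}\ge1-\delta,\qquad R_{\rm comp}^{\mathcal O}\ge1-\delta .
$$

*The extractor is linear and needs no seed. At compression rates below $1-\delta$, the success probability decays exponentially.*

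The proof is in Appendix D. As in information locking [19], the observer can unlock the data by guessing a short key. Smoothing cannot remove this event, because its probability comes from the observer's own randomness. A message about $X$ does not help to find the key, which is independent of $X$.

Combining the two directions gives the following result, also proved in Appendix D.

**Corollary 2.** *Let $(u,v)\in[0,1]^2$ and $\delta>0$. For some $n$, there is a source of $n$ uniform bits for which $\underline H^{\rm PPT}/n$ and $\overline H^{\rm PPT}/n$ are within $\delta$ of $u$, and $R_{\rm ext}^{\rm PPT}/n$ is within $\delta$ of $v$.*

## V. Conclusions and Discussions

### A. Summary of results

We have identified a limit on the operational scope of the FCME. For PPT observers, its rate can exceed the extraction rate, or fall below it, by almost the full length of the source. For all observers between LOCC and PPT, it can fall below the compression rate by the same amount. An asymptotic equipartition limit of the FCME therefore cannot, in general, inherit either of these meanings of the conditional von Neumann entropy.

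### B. Open questions and outlook

We have not proved the analogue of Corollary 1 for LOCC. Theorem 2 covers all extractors in one shot, but only affine ones in the i.i.d. regime. It remains open whether nonlinear extractors always achieve the rate $\underline H^{\rm LOCC}$. Our side information is also a resource state, and it would be interesting to know which gaps survive when every $\rho_x$ is free. Finally, one may ask for a different free entropy that does characterize Eq. (2).

## Appendix A: PPT and Wigner-Positive Observers

### 1. Proof of Theorem 1

Let $d_B$ be the dimension of Bob's part of $A$. Choose a power of two $D\ge2$ with $D^{p/4}\ge d_B^2$. Let $G$ be the $D\times D$ tensor power of the Hadamard gate. It is real, symmetric and traceless, with $G^2=I$ and entries $\pm D^{-1/2}$. Define

$$
P:=\sum_i|ii\rangle\langle ii|,\qquad T:=\sum_{i,j}G_{ij}|ii\rangle\langle jj|,\qquad\varphi:=\frac{P+T}{D}.
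$$

Since $T^2=P$ and $\mathrm{tr}[T]=0$, the operator $\varphi$ is a state with $\mathrm{tr}[T\varphi]=1$ and $\varphi\le2P/D$. Moreover, $T^\Gamma=\sum_{i,j}G_{ij}|ij\rangle\langle ji|$ is $D^{-1/2}$ times a signed permutation matrix. Thus

$$
\|T\|_\infty=1,\qquad\|T^\Gamma\|_\infty=D^{-1/2}.
$$

Set $\tau:=\varphi^{[p]}$. Then

$$
\tau\le\beta:=(1-p)|{\perp\perp}\rangle\langle{\perp\perp}|+2pP/D,
$$

and $\beta/(1+p)$ is a mixture of product basis states. This proves the robustness bound.

*Statement (1).* Replacing $\tau^{\otimes t}$ by $\beta^{\otimes t}$ can only increase the guessing probability of a given POVM. Inserting a product basis state of $C^t$ into a PPT POVM leaves a PPT POVM on $A^t$. The guessing probability therefore grows by a factor of at most $(1+p)^t$.

*Statement (2).* Put $O:=2E-I$. Decomposing $O$ into $d_B^{2t}$ blocks in Bob's basis gives $\|O^\Gamma\|_\infty\le d_B^{2t}$. Define

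$$
V:=\sum_{S\subseteq[t]:\ |S|\ge pt/2}O\otimes T^{\otimes S}\otimes|{\perp\perp}\rangle\langle{\perp\perp}|^{\otimes([t]\setminus S)}. \tag{4}
$$

The summands have mutually orthogonal supports, and so do their partial transposes. Hence

$$
\|V\|_\infty\le1,\qquad\|V^\Gamma\|_\infty\le d_B^{2t}D^{-pt/4}\le1 .
$$

It follows that $M:=(I+V)/2$ and $I-M$ form a PPT measurement. The identity $\mathrm{tr}[V(N\otimes\tau^{\otimes t})]=(1-\gamma_t)\mathrm{tr}[ON]$ gives (2).

*Statement (3).* Fix an extractor, and let $\epsilon$ be its error on $\rho$ against an unrestricted observer. Its PPT error on $\rho\otimes\tau$ is at most $\epsilon$. Now apply (2) to each optimal test in Eq. (2). The terms containing $\mathrm{tr}[N]$ sum to zero over $k$, so the PPT error is at least $(1-\gamma_t)\epsilon$. The two errors vanish together, and the rates agree. ∎

### 2. Proof of Corollary 1

Apply Theorem 1 to a uniform hidden bit, with $d\ge4/\delta$ and $p=\delta/4$. Lemma 1 gives an entropy per copy of at least

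$$
1-\log(1+1/d)-\log(1+p)\ge1-\delta .
$$

For (2), let $E$ project onto the supports of the $\sigma_x$ with $f(x)=1$. Theorem 1(2) then reads $f$ with error $\gamma_t/2$, so we may take $c=p/8$.

For (3), the observer reads the first bit of $f_s(x)$ and compares it with the first bit of the offered key. They agree with probability at least $1-e^{-ct}$ for the real key, and with probability $1/2$ for an independent uniform key.

For (4), we use a standard property of public discussion [20]. Given $x$ and the transcript $m$, the users' private random strings remain independent. Indeed, consistency with $m$ is a separate condition on each string. Therefore

$$
\Pr[B_1=B_2\mid x,m]\le\max_b\Pr[B_1=b\mid x,m].
$$

Let $f_m(x)$ be a maximizing $b$. Given $x$, the side information is independent of the discussion, so the observer can read $f_m$ as in (2). ∎

### 3. Proof of Proposition 1

For a Hermitian operator $N$ on $n$ qutrits and $y,z\in\mathbb F_3^n$, write

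$$
w_N(y,z):=\sum_{u+v=2y}e^{2\pi i\,z\cdot(u-v)/3}\langle u|N|v\rangle .
$$

This real function is multiplicative under tensor products. It satisfies

$$
w_I=1,\qquad |w_N|\le3^n\|N\|_\infty,\qquad \mathrm{tr}[MN]=3^{-n}\sum_{y,z} w_Mw_N .
$$

A POVM is Wigner-positive if $w_{M_j}\ge0$ for all $j$. For these POVMs, Eq. (1) holds with $\|N\|_\Gamma$ replaced by $\|N\|_W:=3^{-n}\sum_{y,z}|w_N|$. Diagonal states have $\|\cdot\|_W=1$.

To hide a bit, let $g=\mathrm{diag}(1,-1,0)$, let $F_0=\sum_u|{-u}\rangle\langle u|$ act on $q$ qutrits, and put $d=3^q$. Redefine

$$
\pi:=\frac{g^2\otimes I}{2d},\qquad\Delta:=\frac{g\otimes F_0}{2d}.
$$

The operators $\pi\pm\Delta$ are orthogonal states. Since $\|g\|_W=2$ and $\|F_0\|_W=1$, we have $\|\Delta\|_W=1/d$. Lemma 1 therefore holds with $\|\beta\|_W$ in place of $\|\beta\|_\Gamma$.

For the resource, take $D$ distinct elements $a_i$ of a field $\mathbb F_{3^k}$, and set $s_i:=(a_i,a_i^2)\in\mathbb F_3^{2k}$. The sum $s_i+s_j$ determines the unordered pair $\{i,j\}$. Define $P$, $T$ and $\varphi$ as before, with $|s_i\rangle$ in place of $|ii\rangle$. Each value of $w_T$ is a sum of at most two nonzero terms, so $|w_T|\le2D^{-1/2}$.

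Mark active copies by an additional qutrit in the state $|1\rangle$, and inactive copies by all qutrits in $|0\rangle$. The diluted state is dominated by a diagonal operator of trace $1+p$, which gives the entropy bound.

The summands in the analogue of Eq. (4) have orthogonal supports, and their Wigner functions have disjoint supports. For sufficiently large $D$,

$$
|w_V|\le(3d)^t\,(2D^{-1/2})^{pt/2}\le1\quad\text{for all }t.
$$

Thus $\{(I\pm V)/2\}$ is Wigner-positive. The rest of the proof of Corollary 1 is unchanged. ∎

## Appendix B: A One-Time Memory

Theorems 2 and 3 use a memory with $K$ slots, any one of which can be read locally. The idea goes back to Wiesner's conjugate coding, and Liu constructed one-time memories against LOCC on isolated qubits [21]. The closest construction we know of is in Ref. [22]. It uses two complementary encodings, analyzed through partial transposes, to lock distillable entanglement and secret key. We need arbitrarily many slots and the following quantitative form.

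**Lemma 2.** *Let $K\ge2$, $\nu\ge1$ and $\mu>0$. On some bipartite system of total dimension $\Omega$, there are mutually commuting projective measurements $\{\Pi_{\kappa,y}\}_{y\in\mathbb F_2^\nu}$, $\kappa\in[K]$, each diagonal in a product basis, such that*

$$
\eta_{\kappa,y}:=\frac{2^\nu}{\Omega}\Pi_{\kappa,y}\qquad\text{and}\qquad\omega_{\vec y}:=\frac{2^{\nu K}}{\Omega}\prod_\kappa\Pi_{\kappa,y_\kappa}
$$

*are states satisfying*

$$
\omega_{\vec y}=\pi+\sum_\kappa(\eta_{\kappa,y_\kappa}-\pi)+\Xi_{\vec y},\qquad\|\Xi_{\vec y}\|_\Gamma\le\mu. \tag{5}
$$

*Proof.* On a *block* of two qubit pairs, define the commuting Hermitian involutions

$$
U:=\tfrac12(I+\mathsf Z_1+\mathsf Z_2-\mathsf Z_1\mathsf Z_2),\qquad W:=\tfrac12(I+\mathsf X_1+\mathsf X_2-\mathsf X_1\mathsf X_2).
$$

Each is invariant under $\Gamma$ and diagonal in a product basis. Since $(\mathsf Z_i\mathsf X_i)^\Gamma=-\mathsf Z_i\mathsf X_i$,

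$$
(UW)^\Gamma=\frac14\sum_{u,v\in\mathbb F_2^2}(-1)^{(u_1+v_2)(u_2+v_1)}\,\mathsf Z_1^{u_1}\mathsf Z_2^{u_2}\mathsf X_1^{v_1}\mathsf X_2^{v_2}
=\frac12U(I+\mathsf Z_1\mathsf X_2)(I+\mathsf Z_2\mathsf X_1).
$$

The last expression is $2U$ times a projector of rank four. Hence $\|UW\|_\Gamma=8$, whereas $I$, $U$ and $W$ have norm $16$.

We now define involutions $O_{\kappa,j}$ for $\kappa\in[K]$ and $j\in[\nu]$. To each pair of indices $(\kappa,j)$ and $(\kappa',j')$ with $\kappa<\kappa'$, allot $J$ fresh blocks. On these blocks, $O_{\kappa,j}$ acts as $U$, $O_{\kappa',j'}$ acts as $W$, and all other involutions act trivially. Each $O_{\kappa,j}$ also acts as $Z$ on its own additional qubit, held by Alice.

These operators commute, and every nonempty product of distinct ones is traceless. For fixed $\kappa$, they act on disjoint systems and are jointly diagonal in a product basis. Set

$$
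\Pi_{\kappa,y}:=\prod_j\tfrac12\big(I+(-1)^{y_j}O_{\kappa,j}\big).
$$

Tracelessness shows that $\eta_{\kappa,y}$ and $\omega_{\vec y}$ are normalized.

Expand $\omega_{\vec y}$ into its $2^{\nu K}$ monomials. Those involving at most one value of $\kappa$ give the explicit terms in Eq. (5). Every other monomial acts as $UW$ on at least $J$ blocks. Including the prefactor $1/\Omega$, its $\Gamma$-norm is at most $2^{-J}$. It suffices to choose $J$ with $2^{\nu K-J}\le\mu$. ∎

We will also use *entanglement swapping*. Given Bell states $\Phi_z$ and $\Phi_r$ on equally many pairs, each party measures $Z\otimes Z$ and $X\otimes X$ on their corresponding qubits. Multiplying the two parties' outcomes yields $z+r$. Once this value and the pad bits are known, the bits hidden in $z$ are known functions of $r$.

## Appendix C: Proof of Theorem 2

Fix $n$ and $q$, and let $L:=nq$. Apply Lemma 2 with $\nu=1$ and one slot for each Boolean function $g$ on $\mathbb F_2^{2L}$. Put $\vec y(r):=(g(r))_g$ and define

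$$
\theta:=\mathbb E_r\big[\omega_{\vec y(r)}\otimes\Phi_r\big],
$$

where $r$ is uniform on $\mathbb F_2^{2L}$.

One copy of $\theta$ allows LOCC to read any Boolean function $f$ of at most $n$ hidden bits without error. After entanglement swapping and reading the pads, $f(x)$ equals $g(r)$ for a function $g$ known to both parties. They measure slot $g$.

Let $\vec y\,'$ be the bitwise complement of $\vec y$. Since $\eta_{\kappa,0}+\eta_{\kappa,1}=2\pi$, Eq. (5) gives

$$
\omega_{\vec y}+\omega_{\vec y\,'}=2\pi+\Xi_{\vec y}+\Xi_{\vec y\,'}.
$$

Using $\mathbb E_r\Phi_r=\pi$ and $\|\Phi_r\|_\Gamma=2^L$, we obtain

$$
\theta\le\beta:=\mathbb E_r\big[(\omega_{\vec y(r)}+\omega_{\vec y\,'(r)})\otimes\Phi_r\big],\qquad\|\beta\|_\Gamma\le2+2^{L+1}\mu. \tag{6}
$$

*Statement (1).* Give the observer $n$ hidden bits and one copy of $\theta$. By Lemma 1 and Eq. (6), the guessing probability is at most

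$$
(2+2^{L+1}\mu)\,2^{-n}(1+1/d)^n .
$$

This is at most $2^{1+\delta-n}$ if we first choose $d$ large and then $\mu$ small.

*Statement (2).* Choose $d\ge4/\delta$, $p=\delta/8$, $n=\lceil2/p\rceil$ and $\mu=2^{-L-1}$. Each source symbol comes with the side information $\sigma_x\otimes\theta^{[p]}$. By Eq. (6), $\theta^{[p]}$ is dominated by an operator of $\Gamma$-norm at most $1+2p$. Lemma 1 gives an entropy per copy of at least

$$
1-\log(1+1/d)-\log(1+2p)\ge1-\delta .
$$

Except with probability $\gamma_t$, at least $pt/2\ge t/n$ copies are active. In that case, divide the hidden bits into $\lceil t/n\rceil$ groups of size at most $n$. Use one active copy per group to read that group's contribution to the parity, and add the results. ∎

## Appendix D: Secrecy without Entropy

### 1. Proof of Theorem 3

*The source.* Choose $\xi\in(0,1/2)$ with $h_2(\xi)\le\delta/2$, and set

$$
q:=\lceil3/\xi\rceil,\qquad K:=24q,\qquad n:=\Big\lceil\frac{\log(2K)}\delta\Big\rceil,\qquad L:=nq,\qquad p:=\frac2n .
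$$

In particular, $p\le1$ and $2K\le2^L$. Apply Lemma 2 with $K$ slots, $\nu=2L$ and $\mu=(16L)^{-L}$. Define

$$
\bar\eta_r:=\frac1K\sum_\kappa\eta_{\kappa,r},\qquad\zeta_0:=\mathbb E_r[\bar\eta_r\otimes\Phi_r],\qquad\zeta:=\zeta_0^{[p]}.
$$

Thus the Bell label $r$ is stored in one unknown slot, and the other slots are random. The source is a uniform bit $x$ with side information $\sigma_x\otimes\zeta$. It suffices to prove the entropy bound for LOCC and the two operational bounds for PPT.

*Step 1: the smooth entropy.* Let $m:=\lceil t/n\rceil$. With probability $1-\gamma_t$, at least $m$ copies are active. The observer uses the first $m$ of them, one for each group of at most $n$ hidden bits. On each copy, the observer performs entanglement swapping, measures a uniformly random slot, and treats the outcome as $r$. Together with the pads, this determines a guess for $x$. If too few copies are active, the guess is arbitrary. Denote the resulting POVM by $\{M_x\}_x$.

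The projectors $Q_\kappa:=\sum_r\Pi_{\kappa,r}\otimes\Phi_r$ commute. Let $Q$ project onto the span of their ranges. Then $\zeta_0$ is supported on $Q$, and

$$
\frac1K\sum_\kappa Q_\kappa\ge\frac QK .
$$

Fix the active positions and the slot choices $\kappa_1,\dots,\kappa_m$. The guess equals $x$ with certainty on the tensor product of the support of $\sigma_x$ with the ranges of the $Q_{\kappa_i}$. The corresponding POVM element therefore dominates the projector onto that subspace.

Averaging over the slot choices and summing over the active positions gives

$$
\sum_xM_x\otimes|x\rangle\langle x|\ge K^{-m}\Pi,
$$

where $\Pi$ is a projector on which $t$ copies of the source have weight $1-\gamma_t$. Any source within trace distance $\varepsilon$ has weight at least $1-\gamma_t-\varepsilon$ on $\Pi$. Hence, for large $t$,

$$
H_{\min}^{{\rm LOCC},\varepsilon}(X^t|A^t)\le m\log K-\log(1-\varepsilon-\gamma_t). \tag{7}
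$$

This gives $\overline H^{\rm LOCC}\le(\log K)/n\le\delta$.

*Step 2: approximating the resource.* We claim that there are Hermitian operators $Y_t$ with

$$
\|Y_t\|_\Gamma\le2^t,\qquad\|\zeta^{\otimes t}-Y_t\|_1\le\epsilon_t:=2^{-t/(4L)}. \tag{8}
$$

Write $\omega_r$ and $\Xi_r$ for the operators in Eq. (5) when every slot contains $r$. That equation becomes

$$
\omega_r=K\bar\eta_r-(K-1)\pi+\Xi_r .
$$

Since $\bar\eta_r$ is separable, $\|\omega_r\|_\Gamma\le2K$. The same identity gives $\|\Xi_r\|_1\le2K$. Solving for $\bar\eta_r$, we can write $\zeta=\zeta_1+\zeta_2+\zeta_3$ with

$$
\begin{aligned}
\zeta_1&:=(1-p)|{\perp\perp}\rangle\langle{\perp\perp}|+p(1-1/K)\,\pi\otimes\pi,\\
\zeta_2&:=(p/K)\,\mathbb E_r[\omega_r\otimes\Phi_r],\\
\zeta_3&:=-(p/K)\,\mathbb E_r[\Xi_r\otimes\Phi_r].
\end{aligned}
$$

The norms $a_i:=\|\zeta_i\|_1$ and $b_i:=\|\zeta_i\|_\Gamma$ satisfy

$$
a_1=b_1=1-\frac pK,\qquad a_2=\frac pK,\quad b_2\le4^L\frac pK,\qquad a_3\le2,\quad b_3\le2^L\mu .
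$$

With $\alpha:=1/L$, our choice of parameters gives

$$
\Lambda:=\sum_{i=1}^3a_i^{1-\alpha}b_i^\alpha\le1+\frac{3p}K+4\mu^{1/L}=1+\frac1{2L}\le2^{3\alpha/4}.
$$

Expand $\zeta^{\otimes t}=\sum_w\zeta_w$ over words $w\in\{1,2,3\}^t$, and let $a_w$ and $b_w$ be the two norms of $\zeta_w$. By multiplicativity, $\sum_wa_w^{1-\alpha}b_w^\alpha=\Lambda^t$. Let $Y_t$ be the sum of the terms with $b_w\le2^ta_w$. Then

$$
\|Y_t\|_\Gamma\le\sum_{w:\,b_w\le2^ta_w}b_w\le2^{(1-\alpha)t}\Lambda^t\le2^t,
$$

$$
\|\zeta^{\otimes t}-Y_t\|_1\le\sum_{w:\,b_w>2^ta_w}a_w\le2^{-\alpha t}\Lambda^t\le\epsilon_t .
$$

This proves Eq. (8). In particular, $\|Y_t\|_1\le2$. We also record that

$$
\sum_{|S|\ge\xi t}\|\Delta_S\otimes Y_t\|_\Gamma\le2^t\,d^{-\xi t}\,2^t\le2^{-t}. \tag{9}
$$

*Step 3: extraction.* By the Gilbert–Varshamov bound, there is a linear code $\mathcal L\subseteq\mathbb F_2^t$ of distance at least $\xi t$ and dimension $\ell\ge(1-h_2(\xi))t$. Let the key consist of the inner products of $x$ with a basis of $\mathcal L$. It is uniformly distributed.

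Identify codewords with their supports. By Eq. (3), the state of the hidden bits given the key $k$ is $\pi^{\otimes t}+N_k$, where

$$
N_k=\sum_{S\in\mathcal L\setminus\{0\}}\pm\Delta_S,\qquad\|N_k\|_1\le2 .
$$

The norm bound holds because $N_k$ is a difference of two states. For every PPT measurement $\{M,I-M\}$, Eqs. (1), (8) and (9) give

$$
\big|\mathrm{tr}[M(N_k\otimes\zeta^{\otimes t})]\big|\le2\epsilon_t+\|N_k\otimes Y_t\|_\Gamma\le2\epsilon_t+2^{-t}.
$$

The error in Eq. (2) therefore vanishes, and $R_{\rm ext}^{\rm PPT}\ge1-\delta$.

*Step 4: compression.* Let the encoder $c$ take at most $2^{Rt}$ values, and let $\{M_x^j\}_x$ be the PPT decoder for message $j$. By Eq. (8), the success probability is at most

$$
\epsilon_t+2^{-t}\sum_x\sum_S\chi_S(x)\,\mathrm{tr}\big[M_x^{c(x)}(\Delta_S\otimes Y_t)\big].
$$

By Eqs. (1) and (9), the terms with $|S|\ge\xi t$ contribute at most $2^{-t}$.

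There are at most $2^{h_2(\xi)t}$ other sets $S$. For each such set and each message $j$, Eq. (1) gives

$$
\Big|\sum_{x:\,c(x)=j}\chi_S(x)\,\mathrm{tr}\big[M_x^j(\Delta_S\otimes Y_t)\big]\Big|\le\|\Delta_S\otimes Y_t\|_1\le2 .
$$

The success probability is thus at most

$$
\epsilon_t+2^{-t}+2\cdot2^{(R+h_2(\xi)-1)t},
$$

which decays exponentially for $R<1-\delta$. ∎

### 2. Proof of Corollary 2

Let $X$ consist of $n=n_1+n_2+n_3$ independent uniform bits. The observer has no information about the first $n_1$ bits, and Alice has a classical copy of the last $n_3$ bits.

If $u\ge v$, hide the remaining $n_2$ bits as in Sec. II-C and apply Theorem 1 to the whole source. Then $R_{\rm ext}^{\rm PPT}=H(X|A)=n_1$. Lemma 1 and Theorem 1(1) give

$$
\underline H^{\rm PPT}\ge n_1+n_2-n_2\log(1+1/d)-\log(1+p).
$$

Reading the copied bits and guessing the rest gives $\overline H^{\rm PPT}\le n_1+n_2$, by the argument leading to Eq. (7). Take $d$ large, $p$ small, $n_1/n\approx v$ and $(n_1+n_2)/n\approx u$.

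If $u<v$, let the remaining bits be $n_2$ copies of the source in Theorem 3, with parameter $\delta'$. Combining Step 1 with a uniform guess for the first $n_1$ bits gives

$$
n_1\le\underline H^{\rm PPT}\le\overline H^{\rm PPT}\le n_1+\delta'n_2 .
$$

Appending these $n_1$ bits to the key of Step 3 gives $R_{\rm ext}^{\rm PPT}\ge n_1+(1-\delta')n_2$. Conversely, an observer who knows the copied bits and the seed can confine the key to a set of size $2^{t(n_1+n_2)}$. Hence $R_{\rm ext}^{\rm PPT}\le n_1+n_2$. Take $\delta'$ small, $n_1/n\approx u$ and $(n_1+n_2)/n\approx v$. ∎
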